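\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\mg}{\mathfrak{m}}

\title{Stabilizing Large Populations on Constrained Unreliable Networks with Public Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $N$ linear plants whose states reach their controllers through a base station (BS) that can attempt at most $\cC$ transmissions per slot over independent erasure links. Under age-based scheduling with erasure probability $p$, no plant of spectral radius above $p^{-1/2}$ can be mean-square stabilized. We determine the limit when the BS may schedule on the states and the controllers overhear one another's error-free one-bit acknowledgments. For heterogeneous vector plants, we give an explicit margin such that stabilization is possible when it is positive and impossible when it is negative. The case of zero margin is left open. We assume that the initial states have densities, and that they and the noise have a bounded moment of order above two. The stabilizing scheme sends only raw states, while the converse also allows arbitrarily coded private packets. For a common $p$, a fixed plant dimension and $\cC=\lfloor\alpha N\rfloor$, the critical spectral radius is $\exp(c\sqrt N+\Os(1))$ with an explicit $c>0$. As a consequence, if agents share their data within groups of bounded size, the large population consensus game with finitely many types has an $\Os(N^{-1/2})$--Nash equilibrium of bounded cost for every $0<p<1$, however unstable the types are.
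\end{abstract}

\section{Introduction}
When many control loops share a wireless downlink, the first design question is which plants the network can support at all. For a single loop the answer is classical. If packets are lost with probability $p$, the critical spectral radius for mean-square stability is $p^{-1/2}$, and coding the packets does not raise it \cite{sinopoli,imer,gupta}. Conditions of this form are commonly carried over to networks, one loop at a time.

Specifically, Aggarwal, Zaman, Bastopcu and Ba\c{s}ar \cite{source}, extending \cite{waoi}, study $N$ cost-coupled agents served by a BS. The BS obtains every state over an ideal uplink and forwards at most $\cC$ of them per slot over erasure links with acknowledgments (ACKs). Their scheduler uses the age of information (AoI), and their equilibrium requires $p\|A\|_F^2<1$ for every agent. However, this architecture has a resource that AoI-based scheduling leaves unused. The BS knows the states, so it can encode information in its choice of \emph{whom} to serve. An agent whose own packets keep being lost can read this information from the ACKs of the others. We ask which populations can be stabilized once this is allowed.

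In the literature, the closest stability result is that of Liu et al.\ \cite{liu}. They give a necessary and sufficient condition for remote estimation of several plants over shared Markov channels, for schedulers that depend on ages and channel states. For i.i.d.\ losses with a common probability it reduces to the classical threshold. Data-rate theorems treat links that carry finitely many bits \cite{nair,minero}. Sahai and Mitter \cite{sahai} characterize moment stabilization over a noisy channel through its anytime capacity, an operational quantity that is hard to evaluate in general. That transmission times carry information is well known \cite{bits}. Khojasteh, Franceschetti and Ranade \cite{phone} quantify this for stabilization in probability of a scalar undisturbed plant. They name vector plants, disturbances, and the joint use of timing and payload as open directions. Signaling through a schedule also arises in the one-shot estimation problem of \cite{vasconcelos}.

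The contributions of this paper are as follows. All of them assume independent erasures, error-free public ACKs and Assumption~\ref{as:main} below. First, we determine the stabilizability region, except where a margin vanishes, for every $N$ and $\cC$ and for heterogeneous plants and links (Theorem~\ref{th:main}). Second, for a common erasure probability, a fixed plant dimension and a fixed capacity ratio, we find the critical spectral radius up to a constant factor (Theorem~\ref{th:sqrt}). It grows exponentially in $\sqrt N$. Third, in that setting and with finitely many types, we construct an approximate Nash equilibrium of the consensus game of \cite{source} for large $N$, with no condition linking $p$ to the dynamics (Theorem~\ref{th:game}). Its policies use data shared within groups of bounded size.

Several of our tools are borrowed. The converse adapts Ar\i kan's guessing inequality \cite{arikan} and the fact that feedback does not increase the cutoff rate \cite{bunte}. The code uses the observation of \cite{csiszar,telatar} that, on a channel whose law factorizes, all constant-composition codewords consistent with the output are equally likely. Unbounded noise is handled by zooming \cite{brockett}, with a moment functional like that of \cite{nair}. The equilibrium argument is the usual mean-field one \cite{huang}. The new ingredients are a Gallager function that accounts for exact state deliveries, an error-free code that attains it although the ACK channel has no zero-error capacity, and a scheduler that meets the conditions of all subsets of agents at once.

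The paper proceeds as follows. Sec.~\ref{sec:form} sets up the model. Sec.~\ref{sec:bs} solves the BS-level problem and Sec.~\ref{sec:large} analyzes it for large $N$. Sec.~\ref{sec:game} treats the game, Sec.~\ref{sec:ex} gives an example, and Sec.~\ref{sec:conc} concludes. Four appendices contain the longer proofs.

\textbf{Notations:} We write $[N]:=\{1,\dots,N\}$ and $\|x\|_Q^2:=x^\top Qx$. The Euclidean norm is $\|\cdot\|$. The maximum norm and its induced matrix norm are both written $\|\cdot\|_\infty$. The spectral radius of $A$ is $\operatorname{sr}(A)$, and $h(\cdot)$ is the binary entropy in nats. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem Formulation}\label{sec:form}
The plant of agent $i\in[N]$ has a finite-dimensional real state that evolves as
\begin{equation}\label{eq:plant}
X^i_{k+1}=A_iX^i_k+B_iU^i_k+W^i_k,\quad k\ge0.
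\end{equation}

\begin{assumption}\label{as:main}
Each pair $(A_i,B_i)$ is stabilizable. All the vectors $X^i_0$ and $W^i_k$ are mutually independent, and each $X^i_0$ has a density. For some $r>2$, $\EE\|X^i_0\|^r<\infty$ and $\sup_k\EE\|W^i_k\|^r<\infty$ for all $i$.
\end{assumption}

Let $1\le\cC\le N$ be an integer. In slot $k$ the BS sends one packet to each agent in a set
\[
S_k\in\cS:=\{S\subseteq[N]:|S|\le\cC\}.
\]
Link $i$ is in erasure with probability $p_i\in(0,1)$, independently across links and slots and of the initial states and noise. The agents in $S_k$ whose links are not in erasure form the \emph{delivered set} $D_k$. Each of them sends an ACK that everyone hears, so $D_k$ is public. The set $S_k$ is not public. The BS chooses $S_k$ knowing all states up to time $k$, all earlier inputs, and $D_{0:k-1}$.

Put $\ell_i:=\ln(1/p_i)$, $\ell(S):=\sum_{i\in S}\ell_i$ and $\bar\ell:=\ell([N])$. The law of $D_k$ given $S_k$ is
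\begin{equation}\label{eq:channel}
\omega(D|S)=\mathbf 1_{\{D\subseteq S\}}\,e^{-\ell(S)}\prod_{i\in D}\frac{1-p_i}{p_i}.
\end{equation}

We consider a basic information structure and two stronger ones.
\begin{itemize}
\item[(I0)] The packet for agent $i$ contains $X^i_k$. The input $U^i_k$ is a function of $D_{0:k}$ and of the packets delivered to agent $i$ up to time $k$.
\item[(I1)] As (I0), but a packet may contain any function of the information of the BS.
\item[(I2)] As (I0), but every controller also sees the packets delivered to the others and all earlier inputs.
\end{itemize}
Policies are measurable. They may use a shared random seed that is independent of everything else.

\begin{problem}\label{pr:main}
Determine when there are scheduling and control policies with $\sup_k\EE\|X_k\|^2<\infty$, where $X_k:=(X^i_k)_{i\in[N]}$.
\end{problem}

\begin{remark}\label{rm:classical}
Both the state-dependent schedule and the public ACKs are needed to pass the classical threshold. Suppose that, under (I0), the schedule uses only ages, or controller $i$ hears only its own link. With probability $p_i^k$, link $i$ is in erasure during the first $k$ slots. On that event $U^i_{0:k-1}$ is independent of $X^i_0$. Hence $\EE\|X^i_k\|^2\ge c\,p_i^k\operatorname{sr}(A_i)^{2k}$.
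\end{remark}

\section{Solution to the BS-level Problem}\label{sec:bs}
\subsection{The Stabilizability Region}
For $M\subseteq[N]$, $\rho>0$ and a distribution $P$ on $\cS$, define
\begin{align}
F_M(\rho,P)&:=\sum_{D:\,D\cap M=\emptyset}\Big(\sum_{S\in\cS}P(S)\,\omega(D|S)^{\frac1{1+\rho}}\Big)^{1+\rho},\nonumber\\
E_M(\rho)&:=-\ln\min_PF_M(\rho,P).\label{eq:E}
\end{align}
This is Gallager's function \cite{gallager} of the channel \eqref{eq:channel}, with every output that contains a delivery to $M$ deleted. The minimization is a finite-dimensional convex program.

List the eigenvalues of $A_1,\dots,A_N$ of modulus at least one, with algebraic multiplicity, and call them \emph{modes}. Let $\lambda_j\ge0$ be the logarithm of the modulus of mode $j$. Let $\cJ_M$ be the set of modes of the agents in $M$, and put $\nu_M:=|\cJ_M|$ and $\nu:=\nu_{[N]}$. We take $\nu\ge1$, since otherwise zero inputs solve Problem~\ref{pr:main}. For real $d\in[1,\nu_M]$, let
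\[
\Lambda_M(d):=\max\Big\{\sum_{j\in\cJ_M}s_j\lambda_j:\ 0\le s_j\le1,\ \sum_{j\in\cJ_M}s_j=d\Big\}.
\]
For integer $d$ this is the sum of the $d$ largest $\lambda_j$ in $\cJ_M$, and it is linear between integers. The \emph{margin} is
\begin{equation}\label{eq:margin}
\mg:=\min_{M:\,\nu_M\ge1}\ \min_{1\le d\le\nu_M}\Big\{E_M\Big(\frac2d\Big)-\frac2d\Lambda_M(d)\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:main} holds.
\begin{enumerate}
\item If $\mg>0$, there are deterministic policies under (I0) with $\sup_k\EE[\|X_k\|^2+\|U_k\|^2]<\infty$.
\item If $\mg<0$, all policies under (I0), (I1) or (I2) satisfy
\[
\liminf_{k\to\infty}\tfrac1k\ln\EE\|X_k\|^2\ge-\mg>0.
\]
\end{enumerate}
\end{theorem}

The term of \eqref{eq:margin} indexed by $M$ describes a long period in which no agent of $M$ receives a packet. During it, the ACKs alone must describe $d$ growing directions of these agents. Part 2) is proved in Appendix~\ref{ap:conv}. The rest of this section proves part 1).

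\subsection{Signaling through the Schedule}
We begin with two properties of $E_M$. The second will show that two messages can be told apart, without error, at an exponent of at least $E_M(2)$.

\begin{lemma}\label{le:E}
Let $M$ be nonempty.
\begin{enumerate}
\item $E_M$ is continuous and nondecreasing. Moreover, $\ell(S)\le E_M(\rho)\le\bar\ell$ for every $S\in\cS$ with $S\subseteq M$.
\item There are disjoint sets $H\subseteq M$ and $H_0,H_1\subseteq[N]$ such that $H\cup H_0$ and $H\cup H_1$ lie in $\cS$, and
\[
E_M(2)\le\ell(H)+\tfrac12\ell(H_0\cup H_1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $F_M$ is positive and jointly continuous. Each of its terms is a power mean of order $1/(1+\rho)$, and so is nonincreasing in $\rho$. The point mass at $S$ gives the lower bound in 1), and the term $D=\emptyset$ gives the upper bound.

For 2), let $P$ be optimal at $\rho=2$. Let $S,S',S''$ be independent with law $P$, and put $u_i:=\PP(i\in S)$. Expanding the cube and summing \eqref{eq:channel} over $D$ gives
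\[
F_M(2,P)=\EE\,e^{\ell((S\cap S'\cap S'')\setminus M)-\frac13(\ell(S)+\ell(S')+\ell(S''))}.
\]
By Jensen's inequality, $E_M(2)\le\sum_i\ell_iv_i$, where $v_i=u_i$ for $i\in M$ and $v_i=u_i-u_i^3\le\frac12$ for $i\notin M$. Thus $v$ lies in the polytope given by $0\le v_i\le1$ on $M$, $0\le v_i\le\frac12$ off $M$, and $\sum_iv_i\le\cC$.

At a vertex of this polytope, at most one coordinate is strictly between its bounds, and that one is fixed by $\sum_iv_i=\cC$. So all coordinates of a vertex lie in $\{0,\frac12,1\}$. Take a vertex that maximizes $\sum_i\ell_iv_i$. Let $H:=\{i:v_i=1\}$, and split $\{i:v_i=\frac12\}$ into sets $H_0,H_1$ whose sizes differ by at most one. Since $\cC$ is an integer, $H\cup H_0$ and $H\cup H_1$ have at most $\cC$ elements each.
\end{proof}

An \emph{$(M,L)$-code} is a deterministic rule that selects the scheduled sets from a message in $[L]$ and the earlier delivered sets. It stops after $\tau\ge1$ slots, where $\tau$ is a stopping time of the delivered sets. It must stop as soon as a packet is delivered to an agent of $M$, in which case we call it \emph{interrupted}. If it stops without being interrupted, the delivered sets must determine the message without error.

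\begin{lemma}\label{le:code}
For every $\delta>0$ there is $\kappa\ge1$ with the following property. For all nonempty $M$, all $\rho\in(0,2]$ and all integers $L\ge1$, some $(M,L)$-code satisfies, for every message,
\begin{equation}\label{eq:code}
\EE\,e^{(E_M(\rho)-\delta)\tau}\le\kappa L^\rho.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{ap:code}. Different pairs $(M,\rho)$ call for different codes, and the next lemma combines them in one scheduler.

Put each $A_i$ in real Jordan form and keep the $\nu$ coordinates that belong to the modes. Let $\sA$ be the resulting block-diagonal $\nu\times\nu$ matrix, and $\sA_i$ its block for agent $i$. For $x\in\mathbb R^\nu$, let $x_M$ be $x$ with the coordinates outside $\cJ_M$ set to zero.

\begin{lemma}\label{le:epoch}
Let $\mg>0$ and $\theta>0$. There are an integer $T\ge1$ and a deterministic $T$-slot scheduling rule with input $x\in\mathbb R^\nu$, whose delivered sets determine an alarm flag, a vector $\hat x\in\mathbb R^\nu$ and a number $G\ge0$, such that the following hold for every $x$.
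\begin{enumerate}
\item $\EE\,G^2\le\theta$.
\item An alarm occurs only if $\|x\|_\infty>1$. If it occurs, then $\hat x=0$ and $G=0$.
\item Let $M$ be the set of agents with no delivery in the $T$ slots. If there is no alarm, then
\[
\|\sA^T(x-\hat x)_M\|_\infty\le G\max\{1,\|x\|_\infty\}.
\]
\end{enumerate}
\end{lemma}

Here $\sA^T$ is the $T$-th power of $\sA$. The proof is in Appendix~\ref{ap:epoch}.

\subsection{The Stabilizing Policy}\label{sec:policy}
\begin{proof}[Proof of Theorem~\ref{th:main}, part 1)]
Define the control-free state
\begin{equation}\label{eq:Y}
Y^i_k:=X^i_k-\sum_{t<k}A_i^{k-1-t}B_iU^i_t,
\end{equation}
so that $Y^i_{k+1}=A_iY^i_k+W^i_k$. The BS knows $Y^i_k$, and agent $i$ learns it whenever $i\in D_k$.

It suffices to give each agent an estimate $\hat Y^i_k$ with bounded mean-square error. Indeed, let $Z^i_k$ be $\hat Y^i_k$ plus the sum in \eqref{eq:Y}, and let $U^i_k=-K_iZ^i_k$ with $\operatorname{sr}(A_i-B_iK_i)<1$. Then
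\begin{equation}\label{eq:closed}
X^i_{k+1}=(A_i-B_iK_i)X^i_k+B_iK_i(Y^i_k-\hat Y^i_k)+W^i_k,
\end{equation}
so $X^i_k$ and $U^i_k$ are bounded in mean square. The stable coordinates of $Y^i_k$ are bounded in mean square, and we estimate them by zero. In the rest of the proof, $Y_k$ and $W_k$ denote the other $\nu$ coordinates.

\emph{The estimator.} Take $T$ from Lemma~\ref{le:epoch} with $\theta:=2^{-r-3}$. Since $r>2$, we can choose $\Gamma\ge1$ with $\|\sA^T\|_\infty^r\Gamma^{2-r}\le\theta$. Divide time into epochs of $T$ slots. At the start $k$ of an epoch there is a public scale $\Delta\ge1$. Initially $\Delta=1$ and $\hat Y_0=0$.

Let $y:=Y_k-\hat Y_k$. The BS runs the rule of Lemma~\ref{le:epoch} with $x=y/\Delta$. For $0<t<T$ we set $\hat Y_{k+t}:=\sA^t\hat Y_k$. At the end of the epoch,
\[
\hat Y^i_{k+T}:=\begin{cases}\sA_i^T(\hat Y^i_k+\Delta\hat x^i),&i\in M,\\ \sA_i^{T-t_i}Y^i_{k+t_i},&i\notin M,\end{cases}
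\]
where $k+t_i$ is the slot of the last delivery to agent $i$. The next scale is $\Delta':=\Gamma\Delta$ after an alarm and $\Delta':=2G\Delta+1$ otherwise. Agent $i$ can compute its estimate under (I0), and the BS can compute all the estimates. The next error $y'$ satisfies
\begin{equation}\label{eq:err}
\|y'\|_\infty\le\Delta\|\sA^T(x-\hat x)_M\|_\infty+\xi,
\end{equation}
where $\xi:=\sum_{t<T}\|\sA^{T-1-t}\|_\infty\|W_{k+t}\|_\infty$. Its $r$-th moment is bounded uniformly over the epochs.

\emph{The moment bound.} Define
\[
\Psi:=\|y\|_\infty^r\,\Delta^{2-r}\,\mathbf 1_{\{\|y\|_\infty>\Delta\}},
\]
and define $\Psi'$ likewise from $(y',\Delta')$. Then $\|y\|_\infty^2\le\Delta^2+\Psi$. We apply \eqref{eq:err} in three cases, using $\Delta'\ge1$ in each.

If $\|y\|_\infty\le\Delta$, there is no alarm and $\|y'\|_\infty\le G\Delta+\xi$. Then $\|y'\|_\infty>\Delta'$ forces $\xi>G\Delta$. Hence $\Psi'\le2^r\xi^r$.

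If $\|y\|_\infty>\Delta$ and there is no alarm, then $\|y'\|_\infty\le G\|y\|_\infty+\xi$ and $\Delta'\ge G\Delta$. Hence $\Psi'\le2^r(G^2\Psi+\xi^r)$.

If there is an alarm, then $\|y'\|_\infty\le\|\sA^T\|_\infty\|y\|_\infty+\xi$. By the choice of $\Gamma$, $\Psi'\le2^r(\theta\Psi+\xi^r)$. In this case we also have $(\Delta')^2=\Gamma^2\Delta^2\le\Gamma^2\Psi$.

Thus, in all cases,
\begin{align*}
\Psi'&\le2^r\big((G^2+\theta)\Psi+\xi^r\big),\\
(\Delta')^2&\le8G^2\Delta^2+2+\Gamma^2\Psi.
\end{align*}
Given $(y,\Delta)$, the mean of $G^2$ is at most $\theta$. Therefore
\begin{align*}
\EE\Psi'&\le\tfrac14\EE\Psi+2^r\EE\xi^r,\\
\EE(\Delta')^2&\le\tfrac14\EE\Delta^2+2+\Gamma^2\EE\Psi.
\end{align*}
Both expectations are finite in the first epoch by Assumption~\ref{as:main}, so both stay bounded. The error is thus bounded in mean square at the starts of epochs. Since $T$ is fixed, it is bounded at all times.
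\end{proof}

\section{Large Population Analysis}\label{sec:large}
In this section all links have the same erasure probability $p\in(0,1)$, and $\ell:=\ln(1/p)$. Fix $\alpha\in(0,1]$ and a dimension $n$, and let $\cC=\lfloor\alpha N\rfloor\ge1$. By symmetry $E_M$ depends only on $m=|M|$, and we write it as $E_m$.

Let $a^*_N$ be the supremum of all $a$ such that Problem~\ref{pr:main} is solvable under (I0) for every population of $N$ plants that satisfy Assumption~\ref{as:main}, have dimension at most $n$, and have spectral radius at most $a$. Define
\[
I(u):=h(u(1-p))-u\,h(p),\qquad I_\alpha:=\max_{0\le u\le\alpha}I(u)>0.
\]
Here $I(u)$ is the mutual information between the scheduling decision and the ACK on a link that is scheduled with probability $u$.

\begin{theorem}\label{th:sqrt}
In this setting,
\begin{equation}\label{eq:astar}
\ln a^*_N=\frac12\min_{1\le m\le N}E_m\Big(\frac2{nm}\Big).
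\end{equation}
As $N\to\infty$ with $\alpha$, $p$ and $n$ fixed,
\begin{equation}\label{eq:sqrt}
\ln a^*_N=\sqrt{\frac{2NI_\alpha\ln(1/p)}{n}}+\Os(1).
\end{equation}
The value of $a^*_N$ is the same under (I1) and under (I2).
\end{theorem}

The proof is in Appendix~\ref{ap:sqrt}.

\begin{remark}
The square root comes from a balance. Keeping $m$ links in erasure has probability $e^{-m\ell}$ per slot. Meanwhile the ACKs carry about $NI_\alpha$ nats per slot, which must be shared among $nm$ coordinates. Stability therefore requires roughly $2\ln a<m\ell+2NI_\alpha/(nm)$. The right side is smallest when $m$ is of order $\sqrt N$. So the limit is set by simultaneous outages of that many agents, an event that a representative-agent model does not see.
\end{remark}

\section{Solution to the Agent-Level Game Problem}\label{sec:game}
We now turn to the consensus game of \cite{source}, on the network of Sec.~\ref{sec:large}. All states lie in $\mathbb R^n$. Each agent has a type from a fixed finite set. The type specifies $(A_i,B_i)$, weights $Q_i\ge0$ and $R_i>0$, and the laws of the initial state and the noise. With $\mu^N_k:=\frac1N\sum_jX^j_k$, agent $i$ minimizes
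\[
J_i:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\EE\big[\|X^i_k-\mu^N_k\|^2_{Q_i}+\|U^i_k\|^2_{R_i}\big].
\]

\begin{assumption}\label{as:game}
Each pair $(A_i,Q_i^{1/2})$ is detectable. The noise of each agent is i.i.d.\ over time with zero mean and covariance $C_{W^i}$.
\end{assumption}

Given a scheduler, a profile of control policies is an \emph{$\epsilon$--Nash equilibrium} if no agent can lower its cost by more than $\epsilon$ by switching alone to another deterministic policy allowed under (I2).

\begin{theorem}\label{th:game}
Fix $p\in(0,1)$, $\alpha\in(0,1]$ and a finite set of types satisfying Assumptions~\ref{as:main} and~\ref{as:game}. There are $N_0$ and $c$ such that, for every $N\ge N_0$ and every assignment of types, some scheduler and control policies have the following properties.
\begin{enumerate}
\item At most $\lfloor\alpha N\rfloor$ packets are sent per slot, each containing the state of its recipient.
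\item The agents are split into groups of fewer than $2N_0$ members. Each controller uses only the ACKs, delivered packets and earlier inputs of its own group.
\item $J_i\le c$ for all $i$, and the policies form a $c/\sqrt N$--Nash equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a$ be the largest spectral radius among the types. By Theorem~\ref{th:sqrt}, there is $N_0\ge1/\alpha$ with $a^*_{N'}>a$ for all $N'\ge N_0$. Split the agents into groups with sizes in $[N_0,2N_0)$. Give a group of size $N'$ the capacity $\lfloor\alpha N'\rfloor$. These capacities add up to at most $\lfloor\alpha N\rfloor$.

A group without modes is never scheduled. Every other group has positive margin, by the first step of Appendix~\ref{ap:sqrt}, and the BS runs the scheduler of Sec.~\ref{sec:policy} on it. This scheduler depends on the plants only through the control-free states \eqref{eq:Y}. Hence the $\sigma$-algebra
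\[
\cF_k:=\sigma\big(D_t,\,(Y^j_t)_{j\in D_t}:\ t\le k\big)
\]
does not depend on the control policies. By induction on $k$, every admissible input $U^i_k$ is $\cF_k$-measurable.

\emph{The policies.} Let $Z^i_k$ be $\EE[Y^i_k|\cF_k]$ plus the sum in \eqref{eq:Y}. Let $U^i_k:=-K_iZ^i_k$, where $K_i$ is the stationary LQR gain for $(A_i,B_i,Q_i,R_i)$. The groups are independent, so $\EE[Y^i_k|\cF_k]$ is a function of the data of the group of agent $i$. This proves 1) and 2).

The error $\tilde X^i_k:=Y^i_k-\EE[Y^i_k|\cF_k]$ has zero mean and does not depend on the inputs. Its mean square is at most that of the estimator of Sec.~\ref{sec:policy}. There are finitely many possible groups, so this bound is uniform in $i$, $k$ and $N$. By \eqref{eq:closed}, the states and inputs are uniformly bounded in mean square, and $\EE X^j_k\to0$.

Fix $i$ and put $\chi_k:=\frac1N\sum_{j\ne i}X^j_k$. A deviation by agent $i$ changes no other agent's inputs, so it does not change $\chi_k$. By independence of the groups,
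\begin{equation}\label{eq:chi}
\limsup_{k\to\infty}\EE\|\chi_k\|^2\le c/N.
\end{equation}

\emph{Optimality against a zero mean field.} Let $J^0_i$ be $J_i$ with $\mu^N_k$ replaced by zero, and drop the index $i$. Define $\Pi_0:=0$ and
\begin{align*}
K_{(t)}&:=(R+B^\top\Pi_tB)^{-1}B^\top\Pi_tA,\\
\Xi_t&:=K_{(t)}^\top(R+B^\top\Pi_tB)K_{(t)},\\
\Pi_{t+1}&:=Q+A^\top\Pi_tA-\Xi_t.
\end{align*}
By stabilizability and detectability, $(\Pi_t,\Xi_t,K_{(t)})$ converges to a limit $(\Pi,\Xi,K)$, and $\operatorname{sr}(A-BK)<1$ \cite{anderson}.

An input that is not square integrable has infinite cost. For any other admissible input, complete the squares and use that $\tilde X_k=X_k-\EE[X_k|\cF_k]$ is orthogonal to all $\cF_k$-measurable variables. This bounds the expected $T$-stage cost from below by
\[
\sum_{k<T}\Big(\operatorname{tr}(\Pi_{T-1-k}C_W)+\EE\|\tilde X_k\|^2_{\Xi_{T-1-k}}\Big).
\]
Since the errors are bounded in mean square, it follows that
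\[
J^0\ge J^\star:=\operatorname{tr}(\Pi C_W)+\limsup_{T\to\infty}\frac1T\sum_{k<T}\EE\|\tilde X_k\|^2_\Xi.
\]
Completing the squares with $\Pi$ in place of $\Pi_t$ shows that $U_k=-KZ_k$ attains $J^\star$. Also $J^\star\le c$.

\emph{The Nash property.} We have $X^i_k-\mu^N_k=(1-\frac1N)X^i_k-\chi_k$. By Minkowski's inequality and \eqref{eq:chi}, every policy of agent $i$ satisfies
\[
\Big(1-\frac1N\Big)\sqrt{J^0_i}-\frac c{\sqrt N}\le\sqrt{J_i}\le\sqrt{J^0_i}+\frac c{\sqrt N}.
\]
So the proposed policy costs at most $J^\star+c/\sqrt N$, and every deviation costs at least $J^\star-c/\sqrt N$. This proves 3).
\end{proof}

\begin{remark}
By \eqref{eq:sqrt}, groups of size $\Os(\ln^2a)$ suffice as $a\to\infty$ with $\alpha,p,n$ fixed. The ages are still large as often as before: a link is in erasure for $t$ consecutive slots with probability $p^t$. The gain arises because the estimation error is no longer determined by the age. We do not claim that the equilibrium is unique, or that the scheduler minimizes any cost.
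\end{remark}

\section{An Illustrative Example}\label{sec:ex}
Take $N=3$ scalar plants, $\cC=2$ and $p=1/8$. The classical threshold is $\sqrt8\approx2.83$. We evaluate \eqref{eq:astar} exactly.

For $m\ge2$, serving two agents of $M$ gives $E_m\ge2\ln8$. Next let $M=\{1\}$ and $\rho=2$. Adding agent 1 to a scheduled set, or replacing $\{2,3\}$ by $\{1,2\}$, does not increase $\omega(D|S)$ for any $D$ that avoids agent 1. By convexity and symmetry, an optimal $P$ therefore puts mass $1-u$ on $\{1\}$ and mass $u/2$ on each of $\{1,2\}$ and $\{1,3\}$. Then
\[
F_M(2,P)=\tfrac1{64}\big((2-u)^3+\tfrac74u^3\big).
\]
The minimum is at $u=4/(2+\sqrt7)$ and equals $\frac18(1+2/\sqrt7)^{-2}$. Hence
\[
a^*_3=\sqrt8\,\big(1+2/\sqrt7\big)\approx4.97.
\]
In this optimum the BS keeps serving the agent in outage, and signals to it with the second transmission. If $\cC=1$ instead, then $E_m\equiv\ln8$ and the classical threshold is exact.

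For a large population, take the values $\alpha=0.25$ and $p=0.2$ used in \cite{source}. Then $I_\alpha=\frac34h(0.2)\approx0.375$. For scalar plants, \eqref{eq:sqrt} gives $\ln a^*_N=c\sqrt N+\Os(1)$ with $c\approx1.10$. Age-based scheduling cannot go beyond the spectral radius $\sqrt5\approx2.24$ for any $N$.

\section{Conclusion}\label{sec:conc}
We have characterized, apart from the case $\mg=0$, the populations that can be mean-square stabilized over a capacity-constrained downlink with independent erasures and error-free public ACKs. At a fixed capacity ratio, erasure probability and plant dimension, the critical spectral radius grows exponentially in $\sqrt N$. This removes the condition linking erasures to instability from the large population consensus game, provided agents share data within bounded groups. Our codes come from a random coding argument, and the resulting cost bounds may be large. The case $\mg=0$, efficient codes, and noisy or delayed ACKs remain open.

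\begin{thebibliography}{99}
\bibitem{sinopoli} B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 9, 2004.
\bibitem{imer} O. C. Imer, S. Y\"uksel, and T. Ba\c{s}ar, ``Optimal control of LTI systems over unreliable communication links,'' \emph{Automatica}, vol. 42, no. 9, 2006.
\bibitem{gupta} V. Gupta, B. Hassibi, and R. M. Murray, ``Optimal LQG control across packet-dropping links,'' \emph{Syst. Control Lett.}, vol. 56, no. 6, 2007.
\bibitem{source} S. Aggarwal, M. A. uz Zaman, M. Bastopcu, and T. Ba\c{s}ar, ``Large population games on constrained unreliable networks,'' arXiv:2303.09515, 2023.
\bibitem{waoi} S. Aggarwal, M. A. uz Zaman, M. Bastopcu, and T. Ba\c{s}ar, ``Weighted age of information based scheduling for large population games on networks,'' arXiv:2209.12888, 2022.
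\bibitem{liu} W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, ``Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels,'' arXiv:2104.04181, 2021.
\bibitem{nair} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, no. 2, 2004.
\bibitem{minero} P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, ``Data rate theorem for stabilization over time-varying feedback channels,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 2, 2009.
\bibitem{sahai} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link,'' Part I: \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 8, 2006; Part II: arXiv:cs/0610146.
\bibitem{bits} V. Anantharam and S. Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 1, 1996.
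\bibitem{phone} M. J. Khojasteh, M. Franceschetti, and G. Ranade, ``Stabilizing a linear system using phone calls: when time is information,'' arXiv:1804.00351.
\bibitem{vasconcelos} M. M. Vasconcelos and U. Mitra, ``Observation-driven scheduling for remote estimation of two Gaussian sources,'' arXiv:1804.01709, 2018.
\bibitem{arikan} E. Ar\i kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 1, 1996.
\bibitem{bunte} C. Bunte and A. Lapidoth, ``On the listsize capacity with feedback,'' arXiv:1311.0195, 2013.
\bibitem{csiszar} I. Csisz\'ar and P. Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 1, 1995.
\bibitem{telatar} \.I. E. Telatar, ``Zero-error list capacities of discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 6, 1997.
\bibitem{brockett} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, no. 7, 2000.
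\bibitem{huang} M. Huang, P. E. Caines, and R. P. Malham\'e, ``Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 9, 2007.
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{anderson} B. D. O. Anderson and J. B. Moore, \emph{Optimal Control: Linear Quadratic Methods}. Prentice-Hall, 1990.
\bibitem{horn} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge Univ. Press, 1991.
\bibitem{kaas} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statistica Neerlandica}, vol. 34, no. 1, 1980.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:main}, Part 2)}\label{ap:conv}
Let $(M,d)$ attain the minimum in \eqref{eq:margin}. Put $\rho:=2/d$, $\beta:=1/(1+\rho)$ and $\Lambda:=\Lambda_M(d)$. Let $X^M_k:=(X^i_k)_{i\in M}$ and $A_M:=\operatorname{diag}(A_i)_{i\in M}$. Choose a bounded Borel set $\cB$ of positive Lebesgue measure $|\cB|$ on which the density of $X^M_0$ is bounded away from zero.

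Condition on all the noise, on the initial states outside $M$, and on the random seed. These are independent of $X^M_0$ and of the erasures. The constants below depend neither on the conditioning nor on $k$.

Given $X^M_0=x$, the set $S_t$ is a function of $x$ and $D_{0:t-1}$. So a sequence $\bD=(D_0,\dots,D_{k-1})$ has probability
\[
f_\bD(x)=\prod_{t<k}\omega\big(D_t\,|\,S_t(x,D_{0:t-1})\big).
\]
Say that $\bD$ \emph{avoids} $M$ if none of its sets meets $M$. Along such a sequence, the inputs of the agents in $M$ do not depend on $x$. Under (I0) and (I1) this holds because they receive no packets. Under (I2), induction on $t$ shows that the states outside $M$, the delivered packets and all the inputs do not depend on $x$. Hence $X^M_k=A_M^kx-y_\bD$ for a vector $y_\bD$ that does not depend on $x$. With $\varphi_\bD(x):=1+\|A_M^kx-y_\bD\|^2$, we obtain
\begin{equation}\label{eq:c1}
1+\EE\|X_k\|^2\ge c\sum_{\bD\text{ avoids }M}\int_\cB f_\bD\,\varphi_\bD.
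\end{equation}

\emph{A volume bound.} Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A_M^k$. Weyl's inequality \cite[Thm.~3.3.2]{horn} says that the product of the $j$ largest singular values of a matrix is at least the product of its $j$ largest eigenvalue moduli. Put $s_j:=\min\{1,\max\{0,d-j+1\}\}$. Interpolating between $j=\lfloor d\rfloor$ and $j=\lceil d\rceil$ gives $\prod_{j\le\lceil d\rceil}\sigma_j^{s_j}\ge e^{k\Lambda}$.

For $z>0$, the set $\{x\in\cB:\|A_M^kx-y_\bD\|\le z\}$ lies in a box aligned with the right singular vectors. The $j$-th side of this box is at most $\min\{\operatorname{diam}\cB,2z/\sigma_j\}$, which is at most $c(z/\sigma_j)^{s_j}$ for $j\le\lceil d\rceil$. So the set has volume at most $cz^de^{-k\Lambda}$.

Now split $\cB$ according to the value of $\|A_M^kx-y_\bD\|$, at the levels $1,2,\dots,2^J$, where $J:=\lceil k\Lambda/(d\ln2)\rceil$. Each of the first $J+1$ pieces contributes at most $ce^{-k\Lambda}$ to the integral of $\varphi_\bD^{-d/2}$. The last contributes at most $|\cB|2^{-Jd}\le|\cB|e^{-k\Lambda}$. Thus $\int_\cB\varphi_\bD^{-d/2}\le c(1+k)e^{-k\Lambda}$.

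Since $\beta/(1-\beta)=d/2$, H\"older's inequality gives
\begin{align}
\psi(\bD):=\Big(\int_\cB f_\bD^\beta\Big)^{1+\rho}&\le\Big(\int_\cB\varphi_\bD^{-d/2}\Big)^\rho\int_\cB f_\bD\varphi_\bD\nonumber\\
&\le c(1+k)^2e^{-k\rho\Lambda}\int_\cB f_\bD\varphi_\bD.\label{eq:c2}
\end{align}

\emph{One slot.} Take a sequence $\bD$ of any length $t$ with $\psi(\bD)>0$. Let $P$ be the law of $S_t(x,\bD)$ when $x$ has density proportional to $f_\bD^\beta$ on $\cB$. By \eqref{eq:E},
\[
\sum_{D\cap M=\emptyset}\psi(\bD,D)=\psi(\bD)F_M(\rho,P)\ge\psi(\bD)e^{-E_M(\rho)}.
\]
The inequality is trivial when $\psi(\bD)=0$. By induction, the sum of $\psi(\bD)$ over the sequences of length $k$ that avoid $M$ is at least $|\cB|^{1+\rho}e^{-kE_M(\rho)}$.

Combine this with \eqref{eq:c1} and \eqref{eq:c2}, and average over the conditioning. Since $E_M(\rho)-\rho\Lambda=\mg$, we get
\[
1+\EE\|X_k\|^2\ge c(1+k)^{-2}e^{-k\mg},
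\]
which proves the claim. \qed

\section{Proof of Lemma~\ref{le:code}}\label{ap:code}
Put $s:=E_M(\rho)-\delta\le\bar\ell$. Fix a block length $b$ with $3|\cS|\ln(b+1)\le b\delta/2$. It does not depend on $M$, $\rho$ or $L$.

Let $P$ attain the minimum in \eqref{eq:E}. Sequences in $\cS^b$ have at most $(b+1)^{|\cS|}$ different compositions. Let $\tilde P$ be $P^{\otimes b}$ conditioned on the most likely composition. Then $\tilde P\le(b+1)^{|\cS|}P^{\otimes b}$.

\emph{One block.} Call $\bS\in\cS^b$ \emph{consistent} with a block $\bD$ of delivered sets if $D_t\subseteq S_t$ in every slot. Let $\pi(\bD)$ be the $\tilde P$-probability of being consistent with $\bD$. The sum $\sum_t\ell(S_t)$ is constant on the support of $\tilde P$. So by \eqref{eq:channel}, the likelihood $\omega(\bD|\bS):=\prod_t\omega(D_t|S_t)$ takes one value $\bar\omega(\bD)$ for all consistent $\bS$ in the support, and is zero for the others.

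When $\bS\sim\tilde P$, the block $\bD$ therefore has probability $\pi(\bD)\bar\omega(\bD)$. Hence
\begin{align}
\EE&\big[\pi(\bD)^\rho\,\mathbf 1_{\{\bD\text{ avoids }M\}}\big]\nonumber\\
&=\sum_{\bD\text{ avoids }M}\Big(\sum_\bS\tilde P(\bS)\,\omega(\bD|\bS)^{\frac1{1+\rho}}\Big)^{1+\rho}\nonumber\\
&\le(b+1)^{3|\cS|}e^{-bE_M(\rho)}\le e^{-b(s+\delta/2)}.\label{eq:block}
\end{align}

\emph{Phase 1.} Start with $2L$ messages. Give each an infinite codeword made of independent blocks with law $\tilde P$, independently across messages. The BS follows the codeword of the true message. After each block, everyone lists the messages whose codewords are consistent with all delivered sets so far. The true message is always listed. The phase ends when the list has at most two entries, or earlier if the code is interrupted. Let $\tau_1$ be its length.

Given the delivered blocks $\bD_1,\dots,\bD_t$, the wrong messages are listed independently, each with probability $\pi_t:=\pi(\bD_1)\cdots\pi(\bD_t)$. Because $\rho\le2$, at least two of them are listed with probability at most
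\[
\min\{1,(2L\pi_t)^2\}\le(2L\pi_t)^\rho.
\]
Averaged over the codebook, the blocks are i.i.d. So \eqref{eq:block} gives
\begin{equation}\label{eq:t1}
\PP(\tau_1>tb)\le4L^\rho e^{-tb(s+\delta/2)},\quad t\ge0.
\end{equation}

\emph{Phase 2.} If the code has been interrupted, or the list has one entry, we stop. Otherwise take $H,H_0,H_1$ from Lemma~\ref{le:E}. If the true message is the smaller of the two, the BS repeats the pair $(H\cup H_0,H\cup H_1)$. If it is the larger, the BS repeats $(H\cup H_1,H\cup H_0)$.

The code stops at the first nonempty delivered set. If this set meets $M$, the code is interrupted. If not, it lies in exactly one of $H_0$ and $H_1$, and together with the parity of the slot this identifies the message.

A pair of slots has no delivery with probability $e^{-2\ell(H)-\ell(H_0\cup H_1)}$. By Lemma~\ref{le:E} and $\rho\le2$, this is at most $e^{-2E_M(\rho)}$. So, given the codebook and Phase 1, the length $\tau_2$ of Phase 2 satisfies
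\begin{equation}\label{eq:t2}
\PP(\tau_2>2t)\le e^{-2t(s+\delta)},\quad t\ge0.
\end{equation}

\emph{Selecting a code.} If $s\le0$, then \eqref{eq:code} holds for any $\kappa\ge1$. Let $s>0$. We have $\EE e^{s\tau_1}\le\sum_{t\ge0}e^{s(t+1)b}\,\PP(\tau_1>tb)$, and similarly for $\tau_2$. With $\tau=\tau_1+\tau_2$, the bounds \eqref{eq:t1} and \eqref{eq:t2} give $\EE e^{s\tau}\le\kappa'L^\rho$, where
\[
\kappa':=\frac{4e^{b\bar\ell}}{1-e^{-b\delta/2}}\Big(1+\frac{e^{2\bar\ell}}{1-e^{-2\delta}}\Big).
\]
Some fixed codebook satisfies this bound on average over its $2L$ messages. By Markov's inequality, at least $L$ of its messages satisfy $\EE e^{s\tau}\le2\kappa'L^\rho$. We send only these messages and leave the rest of the protocol unchanged. This proves the lemma with $\kappa:=2\kappa'$. \qed

\section{Proof of Lemma~\ref{le:epoch}}\label{ap:epoch}
\emph{Constants.} Let $\delta:=\mg/4$ and take $\kappa$ from Lemma~\ref{le:code}. Put $\tilde\lambda_j:=\lambda_j+\delta$ and $\bar\lambda:=\max_j\tilde\lambda_j$. Since $\sA$ is in real Jordan form, there is $c_0$ such that, for all $t\ge0$ and $v\in\mathbb R^\nu$,
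\begin{equation}\label{eq:jordan}
\|\sA^tv\|_\infty\le c_0\max_je^{\tilde\lambda_jt}|v_j|.
\end{equation}
Choose an integer $L\ge2$, and then an integer $\bar\tau\ge1$, such that
\begin{equation}\label{eq:const}
4e\kappa L^{-2\delta/(\nu\bar\ell)}\le\tfrac18,\qquad4e\kappa L^2e^{-\delta\bar\tau}\le\tfrac18.
\end{equation}
Put $\eta:=4(\ln L+\bar\lambda\bar\tau)^{-2}$ and $\Theta:=4e^{2\bar\lambda\bar\tau}$. None of these constants depends on $T$ or $x$.

\emph{The rule.} The rule works in rounds. Between rounds, the following are public: the elapsed time $t$, the set $M$ of agents with no delivery so far, and for each mode $j$ an interval of length $2L^{-k_j}$ with midpoint $\hat x_j$. Initially $t=0$, $M=[N]$, $k_j=0$, and every interval is $[-1,1]$. Define
\[
q_j:=\tilde\lambda_jt-k_j\ln L,\qquad V:=\Big(\sum_{j\in\cJ_M}e^{\eta q_j}\Big)^{2/\eta},
\]
except that $V:=0$ after an alarm. A new round starts if $V>0$ and $t\le T-\bar\tau$. Otherwise the BS is silent for the remaining slots.

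At the start of a round, let $w$ be the probability vector on $\cJ_M$ with $w_j$ proportional to $e^{\eta q_j}$. Let $j_*$ be the first index that maximizes $w_j$, and set
\[
\rho:=2w_{j_*}\in[2/\nu,2].
\]
Divide the interval of mode $j_*$ into $L$ equal closed parts. If $\|x\|_\infty\le1$, the message is the index of the first part that contains $x_{j_*}$. Otherwise the message is $L+1$. The BS runs the $(M,L+1)$-code of Lemma~\ref{le:code} for this $\rho$, for at most $\bar\tau$ slots. There are three outcomes.
\begin{itemize}
\item[(a)] The code is interrupted. The agents with a delivery are removed from $M$.
\item[(b)] The message is decoded. If it is $L+1$, the alarm is raised. Otherwise the interval of mode $j_*$ is replaced by the indicated part, and $k_{j_*}$ increases by one.
\item[(c)] The code has not stopped after $\bar\tau$ slots, and is abandoned.
\end{itemize}
In each case $t$ advances by the length of the round.

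\emph{Contraction in one round.} Let $\Phi:=\Theta^{|M|}V$, and let primes denote values after the round. We claim that, given the past,
\begin{equation}\label{eq:half}
\EE\,\Phi'\le\Phi/2.
\end{equation}

Put $d:=2/\rho\in[1,\nu_M]$. The vector $dw$ has entries in $[0,1]$ that sum to $d$, so $d\sum_jw_j\lambda_j\le\Lambda_M(d)$. Define
\[
g:=2\sum_jw_j\tilde\lambda_j,\qquad s:=E_M(\rho)-\delta.
\]
By \eqref{eq:margin}, $g\le E_M(\rho)-\mg+2\delta$. Hence $0<g\le s-\delta$ and $s\le\bar\ell$. By Lemma~\ref{le:code},
\begin{equation}\label{eq:mom}
\EE\,e^{s\tau}\le\kappa(L+1)^\rho\le4\kappa L^\rho.
\end{equation}

Every increment $q_j'-q_j$ lies in $[-\ln L,\bar\lambda\bar\tau]$. In outcome (a), we thus have $V'\le e^{2\bar\lambda\bar\tau}V$, while $|M|$ decreases. Hence $\Phi'\le\Phi/4$.

In outcomes (b) and (c), $M$ is unchanged. By Hoeffding's lemma and the choice of $\eta$,
\begin{align}
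\frac{\Phi'}{\Phi}&\le\Big(\sum_jw_je^{\eta(q'_j-q_j)}\Big)^{2/\eta}\nonumber\\
&\le\exp\Big(1+2\sum_jw_j(q'_j-q_j)\Big).\label{eq:hoeff}
\end{align}

In outcome (b), either $\Phi'=0$ or \eqref{eq:hoeff} gives $\Phi'/\Phi\le e^{1+g\tau}L^{-\rho}$. Since $g/s\le1-\delta/\bar\ell$, Jensen's inequality and \eqref{eq:mom} give
\[
\EE\,e^{g\tau}\le(4\kappa L^\rho)^{g/s}\le4\kappa L^{\rho(1-\delta/\bar\ell)}.
\]
So this outcome contributes at most $4e\kappa L^{-\rho\delta/\bar\ell}$ to $\EE\,\Phi'/\Phi$. By \eqref{eq:const} and $\rho\ge2/\nu$, this is at most $\frac18$.

In outcome (c), \eqref{eq:hoeff} gives $\Phi'/\Phi\le e^{1+g\bar\tau}$. By \eqref{eq:mom}, this outcome has probability at most $4\kappa L^2e^{-s\bar\tau}$. So it contributes at most $4e\kappa L^2e^{-\delta\bar\tau}\le\frac18$. Adding the three contributions proves \eqref{eq:half}.

\emph{The end of the epoch.} Let $\mathsf n\le T$ be the number of rounds and $V_{\rm end}$ the value of $V$ after the last one. By \eqref{eq:half} and optional stopping,
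\[
\EE[2^{\mathsf n}V_{\rm end}]\le\Theta^N\nu^{2/\eta}.
\]
If $V_{\rm end}>0$, the last round ended at a time $t>T-\bar\tau$, and so $\mathsf n\ge T/\bar\tau-1$. Define $G:=c_0e^{\bar\lambda\bar\tau}\sqrt{V_{\rm end}}$. Then
\[
\EE\,G^2\le c_0^2\,e^{2\bar\lambda\bar\tau}\,\Theta^N\nu^{2/\eta}\,2^{1-T/\bar\tau}.
\]
For large $T$ this is at most $\theta$, uniformly in $x$, which proves 1).

Decoding is error-free. If $\|x\|_\infty\le1$, there is therefore no alarm, and each $x_j$ stays in its interval. If $\|x\|_\infty>1$, no interval is ever refined, so $\hat x=0$. An alarm sets $V_{\rm end}=0$. This proves 2). In both cases,
\[
|x_j-\hat x_j|\le L^{-k_j}\max\{1,\|x\|_\infty\}.
\]

Finally, suppose that there is no alarm. If $\cJ_M$ is empty, then 3) is trivial. Otherwise $V_{\rm end}>0$, so $t>T-\bar\tau$. For each $j\in\cJ_M$ we then have
\[
e^{\tilde\lambda_jT}L^{-k_j}\le e^{\bar\lambda\bar\tau}e^{q_j}\le e^{\bar\lambda\bar\tau}\sqrt{V_{\rm end}}.
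\]
Together with \eqref{eq:jordan}, this proves 3). \qed

\section{Proof of Theorem~\ref{th:sqrt}}\label{ap:sqrt}
\emph{The exact formula.} Let $E_*:=\min_mE_m(2/(nm))$, which is positive by Lemma~\ref{le:E}. Consider plants of dimension at most $n$ and spectral radius at most $a$. If $|M|=m$ and $1\le d\le\nu_M$, then $d\le nm$. Hence $E_M(2/d)\ge E_*$, while $\frac2d\Lambda_M(d)\le2\ln a$. So the margin is positive whenever $2\ln a<E_*$.

Conversely, let $2\ln a>E_*$. Take every $B_i$ to be the $n\times n$ identity and $A_i=aB_i$. The minimizing $m$, with $d=nm$, shows that the margin is negative. Theorem~\ref{th:main} now gives \eqref{eq:astar} under each of the three information structures.

Put $m_*:=\sqrt{2NI_\alpha/(n\ell)}$. To prove \eqref{eq:sqrt}, we must show that $E_*=2\ell m_*+\Os(1)$. We take $N$ large enough that $2\le2m_*\le\cC$.

\emph{Upper bound.} Let $|M|=m$. If $D$ avoids $M$, then $\omega(D|S)\ge p^m\omega(D|S\setminus M)$. So $F_M(\rho,P)\ge p^mF_\emptyset(\rho,P')$, where $P'$ is the law of $S\setminus M$.

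Gallager's function $-\ln F_\emptyset(\rho,P')$ is concave in $\rho\ge0$ and vanishes at zero. Its slope there is the mutual information between input and output under $P'$ \cite[Thm.~5.6.3]{gallager}. The links are independent, so this mutual information is at most $\sum_iI(u_i)$, where $u_i$ is the probability under $P'$ that link $i$ is scheduled. Since $I$ is concave and $\sum_iu_i\le\alpha N$, the sum is at most $NI_\alpha$. Thus $E_m(\rho)\le m\ell+\rho NI_\alpha$, and
\[
E_m\Big(\frac2{nm}\Big)\le\ell\Big(m+\frac{m_*^2}m\Big).
\]
Taking $m=\lceil m_*\rceil$ gives $E_*\le2\ell m_*+\ell$.

\emph{Lower bound.} If $m\ge2m_*$, then Lemma~\ref{le:E} gives $E_m\ge\ell\min\{m,\cC\}\ge2\ell m_*$.

Now let $m<2m_*$. Let $u_*$ maximize $I$ on $[0,\alpha]$. Since $I(0)=I(1)=0$, we have $0<u_*<1$. Put
\[
m':=\max\Big\{m,\frac{m_*}2\Big\},\qquad\rho:=\frac2{nm'},
\]
and $u:=\min\{u_*,(\cC-m)/(N-m)\}$. Both $\rho$ and $u_*-u$ are $\Os(N^{-1/2})$, uniformly in $m$.

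Schedule all of $M$, and each other agent independently with probability $u$. The number of others scheduled is binomial with mean at most the integer $\cC-m$. A binomial variable is at most the ceiling of its mean with probability at least $\frac12$ \cite{kaas}. So the scheduled set lies in $\cS$ with probability at least $\frac12$.

Let $P$ be its law conditioned on that event. Then $P$ is at most twice the product law, for which the sum in $F_M$ factorizes over the links. Hence
\[
F_M(\rho,P)\le2^{1+\rho}\,p^m\,e^{-(N-m)\zeta(\rho,u)},
\]
where
\[
\zeta(\rho,u):=-\ln\Big[\big(1-u+up^{\frac1{1+\rho}}\big)^{1+\rho}+(1-p)u^{1+\rho}\Big].
\]
The function $\zeta$ is smooth near $(0,u_*)$, with $\zeta(0,u)=0$ and $\partial_\rho\zeta(0,u)=I(u)$. Therefore
\[
\zeta(\rho,u)=\rho I_\alpha+\Os\big(\rho^2+\rho(u_*-u)\big)=\rho I_\alpha+\Os(1/N).
\]
Since $\rho\le2/(nm)$, we have $m\rho\le2$, and monotonicity of $E_m$ gives
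\begin{align*}
E_m\Big(\frac2{nm}\Big)&\ge m\ell+\rho NI_\alpha-\Os(1)\\
&=\ell\Big(m+\frac{m_*^2}{m'}\Big)-\Os(1)\ge2\ell m_*-\Os(1).
\end{align*}
The last step is the arithmetic--geometric mean inequality if $m'=m$, and is immediate if $m'=m_*/2$. All error terms are uniform in $m$. Hence $E_*=2\ell m_*+\Os(1)$, which is \eqref{eq:sqrt}. \qed

\end{document}
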